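\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\ta}{T_{\mathrm{A}}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\e}{\bm{e}}
\newcommand{\g}{\bm{g}}
\newcommand{\M}{\bm{M}}
\newcommand{\Q}{\bm{Q}}
\newcommand{\I}{\bm{I}}
\newcommand{\zero}{\bm{0}}

\begin{document}

\title{Lower Bounding Matrices of Positive Concave Mappings: A Short Proof from the Coordinate Axes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cavalcante, Shen, and Sta\'nczak associated with every positive concave mapping a matrix that can be computed by either of two limits, has spectral radius below one whenever the mapping has a fixed point, and accelerates the fixed point iteration. We give a short proof of this theorem in its original generality. The idea is to subtract from the mapping the largest linear mapping that stays below it on the coordinate axes. The non-negative orthant is the convex hull of its axes, so the remainder is non-negative everywhere, and being concave it is also monotone. The spectral condition is this observation at the fixed point, the two limits follow by squeezing, and the accelerated mapping is the remainder multiplied by a non-negative matrix. The proof invokes no results on recession functions, Perron--Frobenius theory, or standard interference mappings, and it also gives an explicit convergence factor. We illustrate it with load estimation in cellular networks.
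\end{abstract}

\section{Introduction}

The load and the transmit power of base stations in a wireless network are often modeled as fixed points of positive concave mappings \cite{siomina12,ho14,css}. A network designer then needs a cheap test that rules out mappings without a fixed point, and a fast method to compute the fixed point of the others.

Extending a construction for load estimation \cite{siomina12}, the study in \cite{css} meets both needs with the \emph{lower bounding matrix} $\M$ of a mapping $T$, whose entries are infima of components of supergradients. Its main theorem has three parts. First, $\M$ can be computed as a limit of scaled function values or as a limit of supergradients \cite[Props.~2 and 3]{css}. Second, $\M$ has spectral radius below one if $T$ has a fixed point, and there is a partial converse \cite[Props.~4 and 5]{css}. Third, $\M$ gives rise to a mapping with the same fixed point whose monotone iterations converge faster \cite[Lemma~4 and Prop.~6]{css}.

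The proof in \cite{css} starts from the supergradients. It identifies their infimum with two representation theorems for recession functions \cite[Cor.~2.5.3 and Prop.~6.5.1]{aus03} and a three-part lemma. It bounds $T$ from below by approximating boundary points with interior points. It then reaches the spectral condition by applying Yates' theorem \cite{yates95} to an auxiliary affine mapping, followed by a solvability theorem for non-negative linear systems.

Later studies have strengthened parts of the theorem with further tools. In \cite{cls19}, existence of a fixed point is characterized by the nonlinear spectral radius of the asymptotic mapping $T_\infty(\x)=\lim_{h\to\infty}T(h\x)/h$. The study in \cite{cs18} bounds the increments of $T$ from below by $T_\infty$, and \cite{pc22} proves geometric convergence with Thompson's metric. We know of no proof of the complete theorem other than the original one.

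Our objective is to simplify that proof by reversing its order. We start from a matrix $\bm{L}$ chosen so that $\bm{L}\x\le T(\x)$ holds on the coordinate axes by definition. Concavity carries this inequality to the whole orthant (Lemma~\ref{lem.split}). We then deduce the statements about supergradients from the lower bound, instead of deducing the lower bound from them. The recession theorems, the three-part lemma, the approximation from the interior, the auxiliary mapping, and the solvability theorem all become unnecessary. What is still needed from \cite{yates95} takes a few lines for concave mappings, so we prove it too. Only two textbook facts are quoted, both of which \cite{css} also uses.

Sect.~\ref{sect.prelim} collects the definitions and the classical ingredients. The three parts of the theorem are Proposition~\ref{prop.limits} in Sect.~\ref{sect.axes} and Propositions~\ref{prop.radius} and \ref{prop.faster} in Sect.~\ref{sect.acc}. Sect.~\ref{sect.app} returns to load estimation.

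\section{Preliminaries}
\label{sect.prelim}

We write $\real_+$ and $\real_{++}$ for the non-negative and the positive reals, $\e_k$ for the $k$th standard basis vector, and $\rho(\cdot)$ for the spectral radius. Inequalities (including strict ones), absolute values, and concavity are understood in each component. A mapping $F$ is \emph{monotone} if $\x\ge\y$ implies $F(\x)\ge F(\y)$, and $\Fix(F)$ is its set of fixed points. A monotone mapping $F:\real_+^N\to\real_{++}^N$ is a \emph{standard interference mapping} \cite{yates95} if $F(\alpha\x)<\alpha F(\x)$ for all $\x\ge\zero$ and $\alpha>1$.

A \emph{supergradient} of $f:\real_+^N\to\real$ at $\y\in\real_+^N$ is a vector $\g$ such that
\begin{equation}
\label{eq.super}
(\forall\z\in\real_+^N)\quad f(\z)\le f(\y)+\langle\g,\z-\y\rangle .
\end{equation}
The set of these vectors is denoted by $\partial f(\y)$.

\begin{definition}[\cite{css}]
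A mapping $T=[f_1,\ldots,f_N]^t:\real_+^N\to\real_{++}^N$ is a \emph{positive concave mapping} if each $f_i$ is concave and upper semicontinuous. Its \emph{lower bounding matrix} $\M$ has the entries
\[
[\M]_{i,k}:=\inf\{g_k \mid \y\in\real_+^N,\ \g\in\partial f_i(\y)\}.
\]
\end{definition}

\begin{fact}[{\cite[Thm.~23.4]{rock70}}]
\label{fact.super}
A concave function $f:\real_+^N\to\real$ has a supergradient at every point of $\real_{++}^N$.
\end{fact}

\begin{fact}[Neumann series]
\label{fact.neumann}
If a square matrix $\bm{A}$ satisfies $\rho(\bm{A})<1$, then $(\I-\bm{A})^{-1}=\sum_{n\ge0}\bm{A}^n$.
\end{fact}

The next two lemmas use known arguments, and we credit their sources after the proofs.

\begin{lemma}
\label{lem.mono}
Every concave mapping $F:\real_+^N\to\real_+^N$ is monotone. Moreover, for $\y,\z\in\real_+^N$ and $\lambda\in[0,1]$,
\begin{equation}
\label{eq.chord}
\y\ge\lambda\z\ \Rightarrow\ F(\y)\ge\lambda F(\z)+(1-\lambda)F(\zero).
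\end{equation}
If $F(\zero)>\zero$, then $F$ is a standard interference mapping.
\end{lemma}
\begin{IEEEproof}
For $\x,\bm{d}\ge\zero$ and $0<\epsilon<1$, we have
\[
F(\x+\bm{d})\ge(1-\epsilon)F(\x)+\epsilon F(\x+\bm{d}/\epsilon)\ge(1-\epsilon)F(\x).
\]
Letting $\epsilon\to0$ proves monotonicity. Now \eqref{eq.chord} follows from $F(\y)\ge F(\lambda\z)$ and concavity. For the last claim, take $\z=\alpha\y$ and $\lambda=1/\alpha$.
\end{IEEEproof}

\begin{lemma}
\label{lem.fix}
Let $F:\real_+^N\to\real_{++}^N$ be concave.
\begin{enumerate}
\item If $F(\bm{v})\le\bm{v}$ for some $\bm{v}\ge\zero$, then $\Fix(F)\ne\emptyset$.
\item Let $\x^\star\in\Fix(F)$ and $\|\z\|_\star:=\max_i|z_i|/x_i^\star$. Then $q_F:=\|\x^\star-F(\zero)\|_\star<1$, and
\[
(\forall\x\in\real_+^N)\quad\|F(\x)-\x^\star\|_\star\le q_F\|\x-\x^\star\|_\star .
\]
Hence $\x^\star$ is the only fixed point, and $F^n(\x)\to\x^\star$ for every $\x\ge\zero$.
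\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) Let $\bm{w}$ be the component-wise infimum of $S:=\{\bm{v}\ge\zero\mid F(\bm{v})\le\bm{v}\}$. Every $\bm{v}\in S$ satisfies $F(\bm{w})\le F(\bm{v})\le\bm{v}$, so $F(\bm{w})\le\bm{w}$. Applying $F$ shows that $F(\bm{w})\in S$, so $\bm{w}\le F(\bm{w})$.

2) From $\zero<F(\zero)\le\x^\star$ we obtain $q_F<1$. Put $c:=\|\x-\x^\star\|_\star$ and $s:=\min\{c,1\}$. Applying \eqref{eq.chord} to $\x\ge(1-s)\x^\star$ and to $\x^\star\ge\x/(1+c)$ gives
\[
-s\,(\x^\star-F(\zero))\le F(\x)-\x^\star\le c\,(\x^\star-F(\zero)).
\]
Since $s\le c$, the bound follows.
\end{IEEEproof}

The proof of Lemma~\ref{lem.mono} is that of \cite[Prop.~1]{css}, and its validity for non-negative mappings is noted in \cite[Lemma~1]{cls19}. Lemma~\ref{lem.fix}.1 is the Knaster--Tarski argument \cite{tarski55}. Lemma~\ref{lem.fix}.2 uses the comparison with multiples of the fixed point that is familiar from the theory of concave operators \cite{kras64,du90} and from \cite{yates95}. The chord inequality in \eqref{eq.chord} is also the starting point of the convergence analysis in \cite{pc22}.

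\section{The infimum of supergradients from the coordinate axes}
\label{sect.axes}

From now on, $T=[f_1,\ldots,f_N]^t$ is a positive concave mapping with lower bounding matrix $\M$. Define a non-negative matrix $\bm{L}$ and a remainder $R$ by
\begin{equation}
\label{eq.L}
[\bm{L}]_{i,k}:=\inf_{t>0}\frac{f_i(t\e_k)}{t},\qquad R(\x):=T(\x)-\bm{L}\x .
\end{equation}
All three parts of the theorem rest on the following observation.

\begin{lemma}
\label{lem.split}
The mapping $R$ is concave and monotone. In particular, $R(\x)\ge T(\zero)>\zero$ for every $\x\in\real_+^N$.
\end{lemma}
\begin{IEEEproof}
Subtracting a linear mapping preserves concavity. By \eqref{eq.L}, $R$ is non-negative on each half-axis $\{t\e_k\mid t\ge0\}$. It is therefore non-negative on the convex hull of the half-axes, which is $\real_+^N$. By Lemma~\ref{lem.mono}, it is monotone.
\end{IEEEproof}

We now identify $\bm{L}$ with $\M$. The two construction methods of \cite{css} are \eqref{eq.values} with $\x=\zero$ and \eqref{eq.grads}.

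\begin{proposition}
\label{prop.limits}
We have $\M=\bm{L}$. Furthermore, for all indices $i,k$ and every $\x\in\real_+^N$,
\begin{equation}
\label{eq.values}
[\M]_{i,k}=\lim_{h\to\infty}f_i(\x+h\e_k)/h .
\end{equation}
If $\g(h)\in\partial f_i(\x+h\e_k)$ for all large $h$, then also
\begin{equation}
\label{eq.grads}
[\M]_{i,k}=\lim_{h\to\infty}g_k(h).
\end{equation}
\end{proposition}
\begin{IEEEproof}
Write $f:=f_i$, $\ell_j:=[\bm{L}]_{i,j}$, and $\y_h:=\x+h\e_k$. For $0<t\le h$, Lemma~\ref{lem.split} and \eqref{eq.chord} with $\lambda=t/h$ give
\[
\ell_k\le\frac{f(\y_h)}{h}\le\frac{f(t\e_k+(t/h)\x)}{t}.
\]
By upper semicontinuity, the upper limit of the right side as $h\to\infty$ is at most $f(t\e_k)/t$. The infimum of this bound over $t$ is $\ell_k$, so $f(\y_h)/h\to\ell_k$.

Any supergradient $\g$ of $f$, at any point $\y$, satisfies
\[
(\forall t>0)\quad t\ell_j\le f(t\e_j)\le f(\y)-\langle\g,\y\rangle+tg_j ,
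\]
so $g_j\ge\ell_j\ge0$ for every $j$. Thus $\M\ge\bm{L}$. At $\y=\y_h$, taking $\z=\zero$ in \eqref{eq.super} also gives $\langle\g(h),\y_h\rangle\le f(\y_h)$, and hence
\[
\ell_k\le[\M]_{i,k}\le g_k(h)\le f(\y_h)/h\to\ell_k .
\]
For $\x>\zero$ the vectors $\g(h)$ exist by Fact~\ref{fact.super}. Therefore $\M=\bm{L}$, and both limits follow.
\end{IEEEproof}

\section{Fixed points and acceleration}
\label{sect.acc}

\subsection{The spectral condition}

The necessary condition is obtained by evaluating Lemma~\ref{lem.split} at the fixed point and using the usual weighted row-sum bound for eigenvalues (see, e.g., \cite{fjc12} for its use in power control).

\begin{proposition}
\label{prop.radius}
If $\Fix(T)\ne\emptyset$, then $\rho(\M)<1$. Conversely, if $\rho(\M)<1$ and there is $\bm{b}>\zero$ such that $T(\x)\le\bm{b}+\M\x$ for all $\x\ge\zero$, then $\Fix(T)\ne\emptyset$.
\end{proposition}
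\begin{IEEEproof}
Let $\x^\star\in\Fix(T)$, and let $\M\z=\mu\z$ with $\z\in\mathbb{C}^N$ scaled so that $\max_i|z_i|/x_i^\star=1$. Then
\[
|\mu|\,|\z|\le\M|\z|\le\M\x^\star=\x^\star-R(\x^\star)<\x^\star .
\]
A component with $|z_i|=x_i^\star$ shows that $|\mu|<1$.

For the converse, $\bm{v}:=(\I-\M)^{-1}\bm{b}$ is non-negative by Fact~\ref{fact.neumann}, and $T(\bm{v})\le\bm{b}+\M\bm{v}=\bm{v}$. Apply Lemma~\ref{lem.fix}.1.
\end{IEEEproof}

\subsection{The accelerated iteration}

\begin{definition}[\cite{css}]
If $\rho(\M)<1$, the \emph{accelerated mapping} of $T$ is $\ta(\x):=(\I-\M)^{-1}(T(\x)-\M\x)$.
\end{definition}

In our notation, $\ta$ comes from solving $\x=\M\x+R(\x)$ for its linear part. The induction below is a variant of that in \cite[Prop.~6]{css}. Comparisons of this kind are classical for regular splittings \cite{av85}.

\begin{proposition}
\label{prop.faster}
Let $\rho(\M)<1$. Then $\ta$ is a positive concave mapping, hence a standard interference mapping, and $\Fix(\ta)=\Fix(T)$.

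For $\bm{u}\in\real_+^N$ and $n\ge0$, put $\x_n:=T^n(\bm{u})$ and $\y_n:=\ta^n(\bm{u})$. If $\{\x_n\}$ is non-decreasing (resp.\ non-increasing), then:
\begin{enumerate}
\item $\{\y_n\}$ is non-decreasing (resp.\ non-increasing).
\item $\x_n\le\y_n$ (resp.\ $\x_n\ge\y_n$) for every $n$.
\item If $T$ has a fixed point $\x^\star$, as it always does in the non-increasing case, then both sequences converge to $\x^\star$, and $|\y_n-\x^\star|\le|\x_n-\x^\star|$ for every $n$. In particular, $\|\y_n-\x^\star\|_\infty\le\|\x_n-\x^\star\|_\infty$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
By Fact~\ref{fact.neumann}, $\Q:=(\I-\M)^{-1}\ge\I$ entry-wise. Thus $\ta=\Q R$ inherits positivity, concavity, and upper semicontinuity from $R$, and Lemma~\ref{lem.mono} applies to it. Since $R(\x)=(\I-\M)\x+T(\x)-\x$, we have
\begin{equation}
\label{eq.step}
\ta(\x)=\x+\Q\,(T(\x)-\x),
\end{equation}
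so $\Fix(\ta)=\Fix(T)$.

Let $\preceq$ stand for $\le$ in the non-decreasing case and for $\ge$ in the non-increasing case. We have $\x_0=\y_0$. If $\x_n\preceq\y_n$, then $\Q\ge\I$, \eqref{eq.step}, and monotonicity of $\ta$ give
\[
\x_{n+1}\preceq\x_n+\Q(\x_{n+1}-\x_n)=\ta(\x_n)\preceq\y_{n+1}.
\]
This proves 2). In particular, $\y_0\preceq\x_1\preceq\y_1$, and applying $\ta^n$ proves 1).

By Lemma~\ref{lem.fix}, a fixed point $\x^\star$ exists if $T(\bm{u})\le\bm{u}$, and both sequences converge to it whenever it exists. Then 1) and 2) give $\x_n\preceq\y_n\preceq\x^\star$, which proves 3).
\end{IEEEproof}

This completes the proof of the theorem. The argument has two by-products.

\begin{remark}
Let $\x^\star\in\Fix(T)$. For an arbitrary starting point, Lemma~\ref{lem.fix}.2 gives the two iterations the convergence factors $q_T$ and $q_{\ta}$. Since $T(\zero)\le\Q T(\zero)=\ta(\zero)\le\x^\star$, we have $q_{\ta}\le q_T<1$. This compares the error bounds, whereas Proposition~\ref{prop.faster} compares the errors themselves.
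\end{remark}

\begin{remark}
Any matrix $\bm{A}$ with $\bm{A}\x\le T(\x)$ on $\real_+^N$ satisfies $\bm{A}\le\bm{L}$, as we see by taking $\x=t\e_k$. The lower bounding matrix is therefore the greatest linear mapping below $T$.
\end{remark}

\section{Application to load estimation}
\label{sect.app}

In the model of \cite{siomina12}, base station $i$ transmits with power $p_i>0$ to a nonempty finite set $\mathcal{N}_i$ of users. The load vector is the fixed point of the positive concave mapping with components
\[
f_i(\x)=\sum_{j\in\mathcal{N}_i}\frac{a_j}{\ln(1+1/s_{i,j}(\x))},
\]
where
\[
s_{i,j}(\x):=\frac{\sigma^2+\sum_{k\ne i}x_kp_k\gamma_{k,j}}{p_i\gamma_{i,j}} .
\]
Here $a_j>0$ is the normalized demand of user $j$, $\gamma_{k,j}>0$ is a channel gain, and $\sigma^2>0$ is the noise power.

Let $\bm{W}$ have zero diagonal and off-diagonal entries $[\bm{W}]_{i,k}:=\sum_{j\in\mathcal{N}_i}a_jp_k\gamma_{k,j}/(p_i\gamma_{i,j})$. The inequalities $s\le1/\ln(1+1/s)\le s+1$, valid for $s>0$, give
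\[
\bm{W}\x\le T(\x)\le\bm{b}+\bm{W}\x
\]
with $b_i:=\sum_{j\in\mathcal{N}_i}a_j(1+s_{i,j}(\zero))$. Hence $\M=\bm{L}=\bm{W}$ by \eqref{eq.L}, and Proposition~\ref{prop.radius} shows that the load vector exists if and only if $\rho(\bm{W})<1$. This recovers the criterion of \cite{siomina12,ho14}.

\section{Conclusions}

A linear mapping lies below a concave mapping on the non-negative orthant as soon as it does so on the coordinate axes. Applied to the largest such linear mapping, this observation splits a positive concave mapping into its lower bounding matrix and a positive concave remainder. The two limit formulas, the spectral condition, and the acceleration result of \cite{css} each follow from this splitting by a short chain of inequalities.

\end{document}
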